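# On Bayes factors for the normality of random effects that do not depend on the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under power priors on the scale parameters of a linear mixed model, the Bayes factor between normal random effects and a multivariate scale mixture of normals is known to be the same for all data. We show that this can also happen for families containing skewed distributions. We consider a random intercept model with $q$ groups and $p$ group-level regressors, intercept included. The prior on the random effects scale is $\sigma_1^{-2a_1-1}$ with $a_1<0$, and the normal posterior is proper when $\nu=q-p+2a_1>0$. If $0<\nu<p-1$ then, for almost every design, any given skew-normal law has positive mass under some proper prior on the random effects distribution whose Bayes factor against normality is constant. If $p\ge4$ and $\nu>p+8$, this is impossible for almost every design, so the range is optimal up to an additive constant. Under the standard diffuse prior with $q\ge4p$, only normal families have a constant Bayes factor, whatever the regressors.

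*Keywords:* Bayes factor; Characterisation of the normal law; Improper priors; Skew-normal.

## 1 Introduction

Consider the linear mixed model with group-level regressors

$$y_{jk}=w_j^\top\beta+u_j+\varepsilon_{jk},\qquad j=1,\dots,q,\quad k=1,\dots,n_j,\tag{1}$$

where $n_j\ge1$, $n=\sum_j n_j>q$, and the errors are independent normal variables with mean zero and variance $\sigma_0^2$. The $q\times p$ matrix $W$ with rows $w_j^\top$ has rank $p<q$, and its first column is $\mathbf 1$. In matrix form, $y=X\beta+Zu+\varepsilon$ with $X=ZW$. "Almost every $W$" refers to Lebesgue measure on the other columns. The random effects and the prior are specified by

$$u_j=\sigma_1U_j,\qquad U_j\mid\lambda\overset{ind.}{\sim}F_\lambda,\qquad \lambda\sim\pi,\qquad \pi(\beta,\sigma_0,\sigma_1\mid\lambda)\propto\frac1{\sigma_0^{2a_0+1}\sigma_1^{2a_1+1}}.\tag{2}$$

Each $F_\lambda$ has a density $f_\lambda$, and $\pi$ is a proper prior on the shape parameter $\lambda$, which may be a vector. We assume throughout that

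$$a_0\ge0,\qquad \alpha=-2a_1>0,\qquad \nu=q-p-\alpha>0.$$

Let $m(y)$ be the marginal likelihood. Let $m_\phi(y)$ be its value when every $f_\lambda$ is the standard normal density $\phi$. Given $a_0\ge 0$, the last two inequalities are necessary and sufficient for $m_\phi(y)$ to be finite for almost every $y$ (Hobert and Casella, 1996; Sun et al., 2001). Thus $\nu$ is the margin by which the normal posterior is proper. The standard diffuse prior has $a_0=0$ and $\alpha=1$.

Rubio (2015) proved that the same conditions give a proper posterior when the ratios $f_\lambda/\phi$ are uniformly bounded, as they are for the skew-normal family of Azzalini (1985). He proposed to assess normality in this class through the Bayes factor $m(y)/m_\phi(y)$. He also warned that this ratio is constant in $y$ when $u$ follows a multivariate scale mixture of normals. We call a family with its prior *data-free* if $m(y)=c\,m_\phi(y)$ for almost every $y$ and some $c\in(0,\infty)$. In our notation, the warning says that families of normal laws $F_\lambda$ are data-free whenever their posterior is proper. Rubio and Steel (2018), following Osiewalski and Steel (1993), found the same behaviour for the residual errors and traced it to the single mixing variable. We know of no earlier converse to these results, nor of a non-normal example for designs in general position with $q-p\ge2$.

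The closest related work characterises the normal law by the distribution of a direction. Two independent non-normal variables can have a uniformly distributed direction (Laha, 1958; Steck, 1958), while three or more cannot (Letac, 1981). Zinger and Linnik (1964) studied the direction of the residuals about the sample mean. These papers concern independent variables with fixed laws, have no covariates, and formally correspond to $\alpha=0$.

This paper studies how far the warning extends. In Section 2 we construct data-free families with bounded $f_\lambda/\phi$ that contain any prescribed skew-normal law, for almost every design with $\nu<p-1$. In Section 3 we show that this range is optimal up to an additive constant, and we give conditions under which only normal families are data-free. Section 4 describes what remains open.

## 2 Skewed families with a constant Bayes factor

Let $L=\{v\in\mathbb R^q:W^\top v=0\}$ be the space of estimable contrasts. It has dimension $t=q-p$ and lies in $\mathbf 1^\perp$. Let $P$ be the orthogonal projection onto $L$. The prior measure of $Pu$ is

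$$\mu(B)=\int_0^\infty\Pr(\sigma PU\in B)\,\sigma^{\alpha-1}\,d\sigma,\qquad B\subseteq L.$$

A subscript $\phi$ refers to the normal model and a subscript $\lambda$ to conditioning on $\lambda$.

**Lemma 1.** *A family is data-free with constant $c$ if and only if $\mu=c\mu_\phi$. In that case $E\,h(PU)=c\,E_\phi h(PU)$ for every Borel function $h\ge0$ that is positively homogeneous of degree $-\alpha$.*

**Proof.** See appendix.

Call $v\in\mathbb R^q$ *balanced* if $-v$ is a rearrangement of $v$. Call $\xi\in L\setminus\{0\}$ *regular* if the following conditions hold:

- **(R1)** $L$ contains no rearrangement of $\xi$ other than $\xi$.
- **(R2)** $L$ contains no nonzero balanced vector with all entries in $\{0,\pm\xi_1,\dots,\pm\xi_q\}$.
- **(R3)** No nonzero vector of $L$ sums to zero over every set $\{j:\xi_j=a\}$ with $a\ne0$.

**Theorem 1.** *Consider the model (1)–(2) and the condition*

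**(H)** *the non-regular vectors of $L$ lie in a finite union of subspaces of $L$ of dimension less than $\alpha$.*

1. *If $\nu<p-1$, then (H) holds for almost every $W$.*
2. *Assume (H). Let $0<\delta\le1$, and let $f_*$ be a density such that, for some $a>0$, the function $f_*(ax)/\phi(x)$ is the Fourier transform of a finite complex measure. Then there is a data-free family in which $f_*$ has positive prior probability and every other member is smooth and satisfies $|f_\lambda/\phi-1|\le\delta$.*

**Proof.** See appendix.

The condition on $f_*$ holds whenever $f_*(ax)/\phi(x)$ is a Schwartz function. This covers every finite mixture of normals, with $a$ large, and every skew-normal density $2\phi(x)\Phi(\gamma x)$, with $a=2$. In the skew-normal case the whole family satisfies $f_\lambda\le2\phi$. Hence the boundedness condition that guarantees propriety does not guarantee that the Bayes factor depends on the data. The number of groups is not limited: one covariate besides the intercept suffices for any $q\ge3$ if $0<\nu<1$.

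The additional members of the family are normal densities multiplied by rapidly oscillating factors. Almost all of the oscillation disappears when $U$ is projected onto $L$, but one chosen wave survives with a chosen phase. The improper prior lets us trade slow waves for fast ones, so the surviving waves can cancel the effect of $f_*$ exactly.

Oscillating factors are a classical source of non-uniqueness in characterisation problems (see Kagan et al., 1973). Repeated correction by fast oscillations is in the spirit of Nash (1954). Condition (R1) is the uniqueness property of unlabeled sensing (Unnikrishnan et al., 2018).

## 3 Limits of the construction

The next result shows that the cumulants of a data-free family vanish one after another once $\nu$ is somewhat larger than $p$. Put $p_*=\max(p,4)$.

**Theorem 2.** *Let $d\ge3$ be an integer with $\nu>p_*+2d+2$. For almost every $W$, every data-free family has the following property: for $\pi$-almost every $\lambda$, the law $F_\lambda$ has $2d$ finite moments and its cumulants of orders $3,\dots,d$ are zero.*

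**Proof.** See appendix.

A skew-normal law with $\gamma\ne0$ has a nonzero third cumulant. Therefore, for $p\ge4$, the bound $p-1$ in Theorem 1 cannot be raised beyond $p+8$. With a larger margin, the warning of Rubio (2015) has an exact converse.

**Theorem 3.** *Suppose that one of the following conditions holds:*

- *(a) $\nu>2p-1$, $q\ge2p+p_*+2$, and $W$ lies outside a null set depending only on $p$ and $q$;*
- *(b) $q\ge4p$ and $\alpha<2$, with $W$ arbitrary.*

*Then a family is data-free if and only if $F_\lambda$ is normal for $\pi$-almost every $\lambda$ and its standard deviation $s_\lambda$ satisfies $\int s_\lambda^{-\alpha}\,d\pi<\infty$.*

**Proof.** See appendix.

Theorems 2 and 3 need no smoothness, boundedness or moment assumptions on the densities. Setting $\alpha=1$ in the three theorems gives the following summary.

**Corollary 1.** *Consider the standard diffuse prior with $p\ge4$, and fix a skew-normal law with $\gamma\neq0$. For almost every $W$:*

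- *if $p+2\le q\le2p-1$, some data-free family with $f_\lambda\le2\phi$ gives this law positive probability;*
- *if $q\ge2p+10$, no data-free family does so;*
- *if $q\ge3p+2$, almost every member of a data-free family is normal.*

*If $q\ge4p$, the last conclusion holds for every $W$.*

**Remark 1.** The families in Theorem 1 are not normal scale mixtures in disguise. Suppose that $q\ge p_*+2$ and that $f_*$ is not normal. Then, for almost every $W$, the marginal law of $PU$ is not spherically symmetric. This is shown after the proof of Theorem 2.

## 4 Discussion

A proper posterior and an informative test of normality need different numbers of groups. Under the standard diffuse prior, $p+2$ groups give propriety. For almost every design, about $2p$ groups are needed, and are enough, to exclude a constant Bayes factor for every family that gives positive probability to a law with nonzero third cumulant.

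The families we construct depend on $W$ and $a_1$, and the probability given to $f_*$ may be very small. We do not claim that the skew-normal family alone is data-free, and we do not decide whether a single non-normal law can be data-free in the range of Theorem 1. For $p\ge4$, the window $p-1\le\nu\le p+8$ is not fully resolved. Neither is the existence of non-normal families with several vanishing cumulants between the ranges of Theorems 2 and 3.

## Appendix

### Proof of Lemma 1

The matrix $A=(I-X(X^\top X)^{-1}X^\top)Z$ vanishes on $L^\perp$ and is injective on $L$. Let $\hat x\in L$ be the least squares estimate of $Pu$, let $s$ be the within-group sum of squares, and put $n_*=n-p+2a_0$. Integrating out $\beta$ and $\sigma_0$ gives

$$m(y)=K\int_L\{s+|A(x-\hat x)|^2\}^{-n_*/2}\mu(dx)=K'\int_0^\infty \tau^{n_*/2-1}e^{-\tau s}\int_Le^{-\tau|A(x-\hat x)|^2}\mu(dx)\,d\tau,$$

with constants that do not depend on the family. So $\mu=c\mu_\phi$ implies $m=c\,m_\phi$.

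Conversely, suppose that $m=c\,m_\phi$ almost everywhere. Since $n>q$, the equality holds for almost every $(s,\hat x)\in(0,\infty)\times L$. By uniqueness of Laplace transforms in $s$ and Fubini's theorem, there is $\tau>0$ for which the inner integrals of $\mu$ and $c\mu_\phi$ are finite and equal for almost every $\hat x$. Hence the measures $e^{-\tau|Ax|^2}\mu(dx)$ and $ce^{-\tau|Ax|^2}\mu_\phi(dx)$ have Laplace transforms that are finite and equal almost everywhere. By convexity these transforms are finite and continuous everywhere, so the measures coincide.

For the last assertion, integrate $h(x)1\{1<|x|<e\}$ against both measures. ∎

### Proof of Theorem 1

Let $\mathcal T$ be the finite set of $q\times q$ matrices whose rows are each zero or plus or minus a coordinate vector. Let $\mathcal L$ consist of the following linear forms on $L$: the coordinates $\xi_i$, the differences $\xi_i-\xi_j$, and the coordinates of $(I-P)T\xi$ for $T\in\mathcal T$. Each has norm at most $q$. Put $n_0=|\mathcal L|$.

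**Part 1.** Whether $\xi$ is regular depends only on which forms in $\mathcal L$ vanish at $\xi$. The closure of the non-regular set is therefore a finite union of subspaces, with the same dimension as that set. We show that this dimension is at most

$$e_0=\max(0,q-2p+1)$$

for almost every $L$ in the Grassmannian $\mathcal G$ of $t$-dimensional subspaces of $\mathbf 1^\perp$. This suffices, because $\nu<p-1$ is equivalent to $e_0<\alpha$, and because independent standard normal covariates make $L$ uniform on $\mathcal G$. Note that $L$ has codimension $p-1$ in $\mathbf 1^\perp$.

If (R1) or (R2) fails, then either $\xi$ is balanced, or some $T\xi\in L$ is linearly independent of $\xi$.

- The balanced vectors form finitely many subspaces of $\mathbf 1^\perp$ of dimension at most $\lfloor q/2\rfloor$. Almost every $L$ meets them in dimension at most $\max(0,\lfloor q/2\rfloor-p+1)\le e_0$.
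- Containing a given plane of $\mathbf 1^\perp$ imposes $2(p-1)$ conditions on $L$. So, for each $T$, the semialgebraic set of pairs $(\xi,L)$ with $\xi,T\xi\in L$ independent has dimension at most $\dim\mathcal G+(q-1)-2(p-1)$. Its fibre over almost every $L$ has dimension at most $e_0$.

Now suppose that (R3) fails and that $\xi$ takes $k$ distinct values. The vector violating (R3) lies in $\mathbf 1^\perp$, so it sums to zero over all $k$ level sets of $\xi$. Such vectors form one of finitely many subspaces of $\mathbf 1^\perp$ of dimension $q-k$. For almost every $L$, a nonzero intersection requires $q-k\ge p$. The vectors of $\mathbf 1^\perp$ that are constant on the level sets form a space of dimension $k-1$. This space contains $\xi$ and meets almost every $L$ in dimension $\max(0,k-p)\le e_0$.

**Part 2.** Below, $K$ denotes constants that depend only on $W$, $\alpha$ and $\delta$.

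*Step 1: reduction to a correction step.* For a bounded function $H$ on $\mathbb R^q$ and a unit vector $\theta\in L$, define

$$\mathcal A[H](\theta)=\int_0^\infty E_\phi[H(U)\mid PU=r\theta]\,e^{-r^2/2}r^{\nu-1}dr.$$

If $U$ has density $H(x)\prod_j\phi(x_j)$, then $\mu$ has density $(2\pi)^{-t/2}|x|^{-\nu}\mathcal A[H](x/|x|)$. By Lemma 1, we need to make $\mathcal A[H]$ constant.

Write $D(v)=|v-Pv|$. Since $PU$ and $(I-P)U$ are independent in the normal model,

$$\mathcal A[e^{iv\cdot x}]=e^{-D(v)^2/2}k_{Pv},\qquad k_\xi(\theta)=\int_0^\infty e^{ir\xi\cdot\theta-r^2/2}r^{\nu-1}dr.\tag{3}$$

The function $k_0$ is constant and $|k_\xi|\le k_0$. For a finite complex measure $M$ on $L$, with total variation $\|M\|$, put $k[M]=\operatorname{Re}\int k_\xi\,M(d\xi)$.

Let $\epsilon_0=\delta/(3q)$. For $\lambda=(v,\vartheta,\epsilon)\in\mathbb R^q\times[0,2\pi)^q\times(0,\epsilon_0)$, define

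$$h_\lambda(x)=1+\epsilon\sum_{j:\,v_j\ne0}\cos(v_jx+\vartheta_j),\qquad H_\lambda(x_1,\dots,x_q)=\prod_{j=1}^qh_\lambda(x_j).$$

**Claim.** *There is $K_*<\infty$ such that, for every $M$, there exist a positive measure $\Pi$ on the parameters $\lambda$, a constant $b$, and a measure $M'$ with*

$$k[M]+\int\mathcal A[H_\lambda]\,\Pi(d\lambda)=b+k[M'],\qquad\|\Pi\|+|b|\le K_*\|M\|,\qquad\|M'\|\le\tfrac12\|M\|.$$

We first deduce the theorem from the claim. The function $H_*(x)=\prod_j af_*(ax_j)/\phi(x_j)$ is the Fourier transform of a finite measure. By (3), $\mathcal A[H_*]=k[M_0]$ for some $M_0$. Apply the claim repeatedly, starting from $M_0$, and sum the resulting geometric series. This gives a finite positive measure $\Pi$ for which

$$\mathcal A[H_*]+\int\mathcal A[H_\lambda]\,\Pi(d\lambda)$$

is constant. The constant is positive.

Put $z_\lambda=\int h_\lambda\phi$ and $f_\lambda=h_\lambda\phi/z_\lambda$. Since $|h_\lambda-1|\le\delta/3$, we have $|f_\lambda/\phi-1|\le\delta$. Multiplying $U$ by $a$ multiplies $\mu$ by $a^{-\alpha}$. So give $f_*$ weight $a^\alpha$, give the $f_\lambda$ weights $z_\lambda^q\,\Pi(d\lambda)$, and normalise. The resulting $\mu$ is a positive multiple of $\mu_\phi$, as required.

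*Step 2: moving the frequencies.* Let $\mathcal E\ni0$ be the union of subspaces in (H). Let $N$ be large and put $C=\log N$. At a point $\xi$, call a form $\ell\in\mathcal L$ *small* if $|\ell(\xi)|\le C$ and *large* if $|\ell(\xi)|\ge N$.

Let $\xi^\circ$ be the orthogonal projection of $\xi$ onto the common kernel of its small forms. Since $\mathcal L$ is finite, there is $K_1\ge1$, depending only on $L$, such that

$$|\xi-\xi^\circ|\le R:=K_1C.$$

Call $\xi$ *good* if $\operatorname{dist}(\xi,\mathcal E)>R$ and every form is small or large.

Let $\eta^{(1)},\eta^{(2)},\dots$ be independent standard normal vectors in $L$. Starting from any $\xi^{(0)}=\xi$, set

$$\xi^{(i)}=N\xi^{(i-1)}+\sqrt{N^2-1}\;\eta^{(i)}.$$

Then

$$E\,k_{\xi^{(1)}}(\theta)=\int_0^\infty e^{irN\xi\cdot\theta-N^2r^2/2}r^{\nu-1}dr=N^{-\nu}k_\xi(\theta),$$

so $N^{\nu i}k_{\xi^{(i)}}(\theta)$ is a martingale. Put $\tau=1$ if $\operatorname{dist}(\xi^{(1)},\mathcal E)\le R$. Otherwise let $\tau$ be the first $i\ge1$ at which $\xi^{(i)}$ is good, truncated at $n_0+1$. Optional stopping gives

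$$k_\xi=E\big[N^{\nu\tau}k_{\xi^{(\tau)}}\big].\tag{4}$$

Consider a step with $|\eta^{(i)}|\le C/(2q)$. Every form that was not small before the step is large after it, since its modulus is at least $NC/2$. If the distance to the cone $\mathcal E$ exceeded $R$, it still does. If, moreover, the previous point was not good, the number of large forms strictly increases.

Therefore $\xi^{(\tau)}$ is good unless $\operatorname{dist}(\xi^{(1)},\mathcal E)\le R$ or $|\eta^{(i)}|>C/(2q)$ for some $2\le i\le n_0+1$. With $e=\dim\mathcal E<\alpha$, this yields

$$E\big[N^{\nu\tau};\ \xi^{(\tau)}\text{ not good}\big]\le KN^\nu(R/N)^{t-e}+KN^{\nu(n_0+1)}\exp\{-C^2/(16q^2)\}.$$

Both terms tend to zero uniformly in $\xi$, the first because $t-e>t-\alpha=\nu$. Integrating (4) against $M$, for $N$ large we obtain

$$k[M]=k[M_1]+k[M_2],\qquad\|M_1\|\le N^{\nu(n_0+1)}\|M\|,\qquad\|M_2\|\le\tfrac14\|M\|,\tag{5}$$

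where $M_1$ is carried by the good points.

*Step 3: lifting a good point.* Let $\xi$ be good. Then $\xi^\circ\notin\mathcal E$, so $\xi^\circ$ is regular. Each form in $\mathcal L$ either vanishes at $\xi^\circ$ or has modulus at least $N/2$ there.

Let $V\subseteq\mathbb R^q$ be the space of vectors that are constant on the level sets of $\xi^\circ$ and vanish where $\xi^\circ$ does. Condition (R3) says that $L\cap V^\perp=\{0\}$, that is, $PV=L$. Fix a linear right inverse $J_V:L\to V$ of $P$ for each of the finitely many such $V$, and put

$$v=\xi^\circ+J_V(\xi-\xi^\circ).$$

Then $v$ is a measurable function of $\xi$, with $Pv=\xi$ and $D(v)\le|v-\xi^\circ|\le KC$. For large $N$, the vectors $v$ and $\xi^\circ$ have the same ties and the same zeros. Also,

$$T\in\mathcal T,\ \ T\xi^\circ\notin L\quad\Longrightarrow\quad D(Tv)\ge N/2-KC\ge N/4.\tag{6}$$

*Step 4: producing one wave.* Keep this $v$, and let $I=\{j:v_j\ne0\}$ and $m=|I|\ge1$. Expand $H_\lambda$ in exponentials. Each term selects, for each variable $x_l$, either $1$ or one factor $(\epsilon/2)e^{\pm i(v_jx_l+\vartheta_j)}$ with $j\in I$. Its frequency is $Tv$ for some $T\in\mathcal T$. The moduli of the coefficients sum to at most $2^q$.

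Average $H_\lambda$ over uniform $\vartheta$. A term survives only if each $j$ is selected equally often with the two signs. One such term is the constant $1$. For each of the others, $T\xi^\circ$ is nonzero and balanced, so $D(Tv)\ge N/4$ by (R2) and (6).

Next fix $\psi\in\mathbb R$ and average $H_\lambda\cos(\sum_{j\in I}\vartheta_j-\psi)$ over $\vartheta$. The result is a polynomial in $\epsilon$ of degree at most $q$. In its coefficient of $\epsilon^m$, each $j\in I$ is selected exactly once and all signs agree. That coefficient is

$$2^{-m}n_v\sum_{v'}\cos(v'\cdot x+\psi),$$

where $v'$ runs over the distinct rearrangements of $v$ and $n_v\ge1$ is the number of selections giving each of them. If $v'\ne v$, the same rearrangement moves $\xi^\circ$, so $D(v')\ge N/4$ by (R1) and (6).

For each $m\le q$, choose a polynomial $g_m$ such that

$$\epsilon_0^{-1}\int_0^{\epsilon_0}g_m(\epsilon)\epsilon^l\,d\epsilon=2^m1\{l=m\},\qquad 0\le l\le q.$$

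Let $K_2$ bound all the $|g_m|$ on $(0,\epsilon_0)$. Let $\Pi_{\xi,\psi}$ be the measure that fixes $v$ and gives $(\vartheta,\epsilon)$ the following density with respect to the uniform distribution:

$$e^{D(v)^2/2}\Big\{K_2+n_v^{-1}g_m(\epsilon)\cos\Big(\sum_{j\in I}\vartheta_j-\psi\Big)\Big\}\ \ge0.$$

By (3) and the two averages just computed,

$$\int\mathcal A[H_\lambda]\,\Pi_{\xi,\psi}(d\lambda)=K_2e^{D(v)^2/2}k_0+\operatorname{Re}(e^{i\psi}k_\xi)+k[M_{\xi,\psi}],\qquad\|M_{\xi,\psi}\|\le Ke^{KC^2-N^2/32}.\tag{7}$$

Take $e^{i\psi(\xi)}=-dM_1/d|M_1|$ and integrate (7) against $|M_1|(d\xi)$. The middle term cancels $k[M_1]$ in (5). The remaining measure $M'$ satisfies

$$\|M'\|\le\Big(\tfrac14+KN^{\nu(n_0+1)}e^{K(\log N)^2-N^2/32}\Big)\|M\|\le\tfrac12\|M\|$$

for a fixed large $N$. With $N$ fixed, $\|\Pi\|$ and $|b|$ are bounded by a constant times $\|M\|$. This proves the claim. ∎

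### Proof of Theorem 2

Let $\kappa_j(\lambda)$ denote the cumulants of $F_\lambda$. For $z\in\mathbb C^q$, write $z\cdot U=\sum_l z_lU_l$ and $S_j(z)=\sum_lz_l^j$.

**Lemma 2.** *Let $q_0=p_*+2\le q$. For almost every $W$, there is a nonzero $z\in L+iL$, supported on the first $q_0$ coordinates and with $S_1(z)=S_2(z)=0$, that has the following property. Let $d\ge3$, and suppose that there are functions $B_j(\lambda)>0$ with*

$$\int B_j\,E_\lambda|z\cdot U|^{2j}\,d\pi<\infty,\qquad\int B_j\,E_\lambda(z\cdot U)^{2j}\,d\pi=0,\qquad 3\le j\le d.\tag{8}$$

*Then $\pi$-almost every $F_\lambda$ has $2d$ finite moments and $\kappa_3=\dots=\kappa_d=0$.*

**Proof.** The set $\mathcal Q=\{z\in\mathbb C^{q_0}\setminus\{0\}:S_1=S_2=0\}$ is a connected complex manifold. It consists of the vectors $e_1+ie_2$ with $e_1,e_2\perp\mathbf 1$ real, orthogonal and of equal positive length.

Fix $j\ge3$, and suppose that $S_j^2$ and $S_{2j}$ are linearly dependent on $\mathcal Q$. Then, for $l=j$ or $l=2j$, the differential of $S_l|_{\mathcal Q}$ vanishes on $\mathcal Q\cap\{S_j=0\}$. This set has complex dimension at least $q_0-3\ge3$. However, the differential vanishes at $z$ only if all coordinates of $z$ are roots of a single polynomial $x^{l-1}-b_1x-b_0$. Such $z$ form a set of dimension at most $2$, a contradiction.

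So $S_j^2/S_{2j}$ is a nonconstant meromorphic function, and almost every $z\in\mathcal Q$ satisfies

$$\operatorname{Im}\big\{S_j(z)^2\,\overline{S_{2j}(z)}\big\}\ne0\quad\text{for all }j\ge3.\tag{9}$$

Take independent standard normal covariates. The vectors of $L$ supported on the first $q_0$ coordinates then form a uniformly distributed subspace of $\mathbf 1^\perp\subset\mathbb R^{q_0}$, of dimension $q_0-p\ge2$. A uniform orthonormal pair $(e_1,e_2)$ in this subspace is a uniform orthonormal pair in $\mathbf 1^\perp$. Hence, for almost every $W$, some such $z=e_1+ie_2$ satisfies (9).

Now assume (8). A sum of independent variables has a finite moment only if each summand does, so almost every $F_\lambda$ has $2d$ moments. The cumulants of $z\cdot U$ are $\kappa_lS_l(z)$, and the first two vanish. If $\kappa_l=0$ almost surely for $3\le l<j$, then

$$E_\lambda(z\cdot U)^{2j}=\kappa_{2j}S_{2j}(z)+\tfrac12\binom{2j}{j}\kappa_j^2S_j(z)^2.$$

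Multiply by $B_j\overline{S_{2j}(z)}$, take imaginary parts and integrate. By (8) and (9), $\int B_j\kappa_j^2\,d\pi=0$. Induction on $j$ finishes the proof. ∎

To prove the theorem, take $z$ from Lemma 2. Let $Y$ be the projection of $U$ onto the subspace of $L$ supported on the last $q-q_0$ coordinates. This subspace has dimension at least $q-q_0-p>\alpha+2d$. Given $\lambda$, the variables $Y$ and $z\cdot U$ are independent.

For $3\le j\le d$, the quantity $(z\cdot U)^{2j}|Y|^{-\alpha-2j}$ is a function of $PU$ that is homogeneous of degree $-\alpha$. In the normal model it is integrable, by the dimension bound. Its normal mean is zero because $z\cdot U$ is circularly symmetric. Apply Lemma 1 to its modulus and to the positive and negative parts of its real and imaginary parts. This gives (8) with $B_j=E_\lambda|Y|^{-\alpha-2j}$, and Lemma 2 applies. ∎

For Remark 1, the marginal law of $U$ has all moments, since $f_*(ax)/\phi(x)$ and the other ratios $f_\lambda/\phi$ are uniformly bounded. If $PU$ were spherical, (8) would hold with $B_j=1$ for every $d$. The normal law is determined by its moments, so $f_*$ would be normal.

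### Proof of Theorem 3

If the $F_\lambda$ are normal, then $P\mathbf 1=0$ and a change of scale give $\mu=\mu_\phi\int s_\lambda^{-\alpha}d\pi$. This is the identity of Rubio (2015). It remains to show that $\mu=c\mu_\phi$ forces normality.

Any $2p$ groups support a unit vector $v\in L$ with entries $(c_1,-c_1,\dots,c_p,-c_p)$. Indeed, orthogonality to $\mathbf 1$ is automatic, which leaves $p-1$ equations in $p$ unknowns. For such a vector,

$$\rho_\lambda(s):=E_\lambda e^{isv\cdot U}=\prod_l\big|E_\lambda e^{isc_lU_1}\big|^2\ge0.$$

Let $L'\subseteq L$ be a nonzero subspace supported on the other groups, with $\alpha<1+\dim L'$, and let $P'$ be the projection onto it. We claim that

$$\int\Big(\int_0^\infty\rho_\lambda(s)s^{\alpha+l-1}ds\Big)E_\lambda h(P'U)\,d\pi=c\Big(\int_0^\infty e^{-s^2/2}s^{\alpha+l-1}ds\Big)E_\phi h(P'U)\tag{10}$$

for every continuous $h\ge0$ on $L'$ that is positively homogeneous of degree $l\ge0$.

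Take a nonzero, even, smooth function $\omega\ge0$ supported in $\{1\le|b|\le2\}$, and put $g(x)=\int e^{ibx}\omega(b)\,db$. The image of $\mu_\phi$ under $x\mapsto(v\cdot x,P'x)$ has a locally integrable density proportional to $|\cdot|^{\alpha-1-\dim L'}$. So $g(v\cdot x)h(P'x)$ is integrable against $\mu=c\mu_\phi$ when $h\ge0$ is continuous with compact support. By conditional independence, its integral is

$$\int\int_0^\infty\int\omega(b)\,\rho_\lambda(b\sigma)\,E_\lambda h(\sigma P'U)\,\sigma^{\alpha-1}\,db\,d\sigma\,d\pi.$$

This integrand is nonnegative. By monotone convergence, the expression equals $c$ times its normal counterpart for every continuous $h\ge0$. For homogeneous $h$, substitute $s=|b|\sigma$ and cancel $\int\omega(b)|b|^{-\alpha-l}db$ to obtain (10).

**Case (a).** Place $v$ on the last $2p$ groups, and let $L'$ consist of all vectors of $L$ supported on the others. Then $1+\dim L'\ge q-3p+1>\alpha$, and the vector $z$ of Lemma 2 lies in $L'+iL'$. By linearity, (10) gives (8) for every $d$, with $B_j=\int_0^\infty\rho_\lambda(s)s^{\alpha+2j-1}ds$. All cumulants beyond the second vanish, so almost every $F_\lambda$ is normal.

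**Case (b).** We adapt the Liouville argument that Hedenmalm (2012) used for Beurling's uncertainty principle. Choose two vectors $v_1,v_2$ as above on disjoint sets of groups, and write $\rho_1,\rho_2$ for the corresponding characteristic functions. Apply (10) with $v=v_1$, with $L'$ spanned by $v_2$, and with $h$ an even power. Summing the series gives

$$\int\int_0^\infty\rho_1(s)\,E_\lambda\cosh(rs\,v_2\cdot U)\,s^{\alpha-1}ds\,d\pi=K(1-r^2)^{-\alpha/2},\qquad|r|<1.\tag{11}$$

The same holds with the indices exchanged.

Fix a measurable set $\Lambda'$ of shape parameters and $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=\alpha$. Define

$$J(b)=(1+b^2)^{\zeta/2}\int_{\Lambda'}\int_0^\infty\rho_1(s)\rho_2(bs)\,s^{\zeta-1}ds\,d\pi,$$

and define $\tilde J$ by exchanging the indices. Since $\rho_2(bs)=E_\lambda\cos(bs\,v_2\cdot U)$, and likewise for $\rho_1$, (11) shows that both functions are even and holomorphic in the strip $|\operatorname{Im}b|<1$. There they are bounded by

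$$K_\zeta\,|1+b^2|^{\alpha/2}(1-|\operatorname{Im}b|)^{-\alpha/2}.$$

A change of variable gives $J(b)=\tilde J(1/b)$ for real $b\ne0$. The strip and its image under inversion cover the Riemann sphere except for $\pm i$. Their intersection has two components, each containing a real half-line. So $J$ extends holomorphically to the sphere minus $\{\pm i\}$.

Near $b=i$, the larger of $1-|\operatorname{Im}b|$ and $1-|\operatorname{Im}(1/b)|$ is at least a constant times $|b-i|^2$. Hence $J(b)=O(|b-i|^{-\alpha/2})$. As $\alpha<2$, the singularity is removable, and the same is true at $-i$. Thus $J$ is constant.

Putting $b=\tan\theta$ shows that the Mellin transform of

$$s\longmapsto\int_{\Lambda'}\rho_1(s\cos\theta)\rho_2(s\sin\theta)\,d\pi$$

on the line $\operatorname{Re}\zeta=\alpha$ does not depend on $\theta\in(-\pi/2,\pi/2)$. By uniqueness, neither does the function itself. Since $\Lambda'$ is arbitrary and characteristic functions are continuous, almost every $\lambda$ satisfies

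$$\rho_1(x)\rho_2(x')=\rho_1\big(\sqrt{x^2+x'^2}\big)\quad\text{for all real }x,x'.$$

Taking $x=0$ gives $\rho_2=\rho_1$, and Cauchy's functional equation then shows that $v_1\cdot U$ is normal. By the theorem of Cramér (1936), the independent summands of a normal variable are normal. Hence $F_\lambda$ is normal. ∎

## References

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics* 12, 171–178.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift* 41, 405–414.

Hedenmalm, H. (2012). Heisenberg's uncertainty principle in the sense of Beurling. *Journal d'Analyse Mathématique* 118, 691–702.

Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association* 91, 1461–1473.

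Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Laha, R. G. (1958). An example of a nonnormal distribution where the quotient follows the Cauchy law. *Proceedings of the National Academy of Sciences* 44, 222–223.

Letac, G. (1981). Isotropy and sphericity: some characterisations of the normal distribution. *Annals of Statistics* 9, 408–417.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60, 383–396.

Osiewalski, J. and Steel, M. F. J. (1993). Robust Bayesian inference in elliptical regression models. *Journal of Econometrics* 57, 345–363.

Rubio, F. J. (2015). On the propriety of the posterior of hierarchical linear mixed models with flexible random effects distributions. *Statistics & Probability Letters* 96, 154–161. arXiv:1409.6447.

Rubio, F. J. and Steel, M. F. J. (2018). Flexible linear mixed models with improper priors for longitudinal and survival data. *Electronic Journal of Statistics* 12, 572–598.

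Steck, G. P. (1958). A uniqueness property not enjoyed by the normal distribution. *Annals of Mathematical Statistics* 29, 604–606.

Sun, D., Tsutakawa, R. K. and He, Z. (2001). Propriety of posteriors with improper priors in hierarchical linear mixed models. *Statistica Sinica* 11, 77–95.

Unnikrishnan, J., Haghighatshoar, S. and Vetterli, M. (2018). Unlabeled sensing with random linear measurements. *IEEE Transactions on Information Theory* 64, 3237–3253.

Zinger, A. A. and Linnik, Yu. V. (1964). On a characteristic property of the normal law. *Theory of Probability and its Applications* 9, 624–626.
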